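# The limit of sparse signal reconstruction by message passing with any number of RSB steps

Claude

*Autonomous unpublished manuscript*

## Abstract

We study approximate message passing with $K$ steps of replica symmetry breaking ($K$RSB-AMP) for reconstructing a Bernoulli–Gaussian signal of density $\rho$ from noiseless Gaussian measurements. For the smoothly clipped absolute deviation (SCAD) penalty, one step has been found numerically to move the reconstruction limit toward the Bayes-optimal algorithmic limit $\alpha_{\rm BO}$. We determine what further steps can achieve for the undamped algorithm, as described by state evolution, when the penalty may be changed at every iteration.

For the class of penalties with unimodal slope, which contains SCAD, MCP and all $\ell_p$ penalties, we obtain the optimal limit exactly. It is independent of $K$ and strictly worse than $\alpha_{\rm BO}$ for every $0<\rho<1$. For SCAD itself we obtain sharp asymptotics as $\rho\to0$. The gap to $\alpha_{\rm BO}$ is at least of order $\rho$ for $K=0$, and equals $(c_*+o(1))\rho/\log(1/\rho)$ for all $K\ge1$, with the same constant $c_*\approx0.56$. Finally, if a ridge term is added to SCAD, one RSB step is necessary and sufficient to attain $\alpha_{\rm BO}$, for every $0<\rho<1$.

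## 1 Introduction

Compressed sensing asks for a sparse vector $x_0\in\mathbb R^N$ given $M=\alpha N$ measurements $y=Ax_0$. The standard estimator minimizes the $\ell_1$ norm subject to $y=Ax$. Nonconvex penalties such as SCAD [1] and the minimax concave penalty (MCP) [2] need fewer measurements, but an algorithm must then find its way through a rugged landscape.

Sakata and Obuchi [3] proposed to run approximate message passing (AMP) while gradually changing the penalty, a protocol called nonconvexity control. Its trajectory crosses a region where the replica-symmetric (RS) description is unstable. Gu, Sakata and Obuchi [4] therefore replaced AMP by its one-step replica-symmetry-breaking (1RSB) version. At $\alpha=0.5$ they report that the largest recoverable density rises from $0.297$ to $0.302$, against $0.309$ for Bayes-optimal (BO) AMP. They conclude by proposing higher levels of RSB as a direction for further work.

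This leaves two explanations for the remaining gap. It may be the error of stopping the Parisi hierarchy after one step, in which case it should vanish as the number $K$ of steps grows. It may instead be a property of the penalty that no level of the hierarchy removes.

We prove that the second explanation is correct for the model of [4], with Bernoulli–Gaussian signals and noiseless Gaussian measurements.

1. **No number of steps closes the gap.** Over all penalties whose slope first rises and then falls, the optimal reconstruction limit is given by a scalar variational problem that does not involve $K$. It is strictly worse than the BO limit at every density $0<\rho<1$ (Theorem 1).
2. **For SCAD and sparse signals, only the first step matters.** As $\rho\to0$, the first step reduces the gap by a factor of order at least $\log(1/\rho)$. All further steps together change it by a factor $1+o(1)$, and we compute its leading constant (Theorem 2).
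3. **A ridge term closes the gap.** With SCAD plus a quadratic term, 1RSB-AMP attains the BO limit at every density, whereas RS-AMP does not (Theorem 3).

The reason is visible in one dimension. The BO estimator shrinks small inputs strongly, intermediate inputs weakly, and large inputs by an amount that grows linearly. RSB can smooth the threshold of an estimator, but it cannot make the shrinkage rise a second time.

These results concern the undamped iteration, with $N\to\infty$ taken before the number of iterations. Reconstruction means that the mean square error (MSE) can be made arbitrarily small. Our lower bounds allow any schedule of penalties and Parisi parameters. The schedules in our upper bounds need not wait for stationarity, unlike the protocol of [4].

Related work is discussed next. Section 2 defines the algorithms, and Section 3 collects facts about the BO estimator. Section 4 explains the derivation and states the results, and Section 5 concludes. Detailed proofs are in the appendices.

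### 1.1 Related work on RSB message passing

The dense version of survey propagation was introduced by Antenucci et al. [5] and extended to generalized linear models in [6]. Barbier et al. [7] applied it to the $\ell_0$ penalty, found a threshold close to the BO one, and derived a simplified algorithm in a singular limit. A $K$-step vector version appears in [8]. The thresholds in [4, 6, 7] are computed for particular models at the 1RSB level.

At the RS level, the relation between AMP thresholds and scalar denoising risk was developed in [9]. Optimal schedules for $\ell_p$-AMP were studied in [10], and an adaptive schedule for the log-sum penalty in [11]. Celentano, Montanari and Wu [12] showed that first-order methods cannot improve on BO-AMP, which leaves open whether RSB message passing can match it. Incremental AMP, a different RSB-inspired method, is studied for empirical risk minimization in [13].

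The closest predecessor of Theorem 1 is the barrier of Celentano and Montanari [14] for convex penalties. They also compare the Bayes risk with the best risk in a restricted class of scalar estimators. Here the penalties are nonconvex, and the restriction has to survive arbitrarily many steps of the Parisi recursion.

Several ingredients are classical. We use the variation-diminishing property of the Gaussian kernel [15], the diffusion associated with the Parisi equation [16], and the representation of an increasing estimator as a proximal map [17]. Concave penalties with an added ridge term are known in statistics [18], as is the link between the Bernoulli–Gaussian prior and the $\ell_0+\ell_2$ penalty [19].

## 2 Formulation

### 2.1 Problem setting

The entries of $A\in\mathbb R^{M\times N}$ are i.i.d. $\mathcal N(0,1/N)$, and $M/N\to\alpha$. The entries of $x_0$ are independent copies of
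$$X\sim P_0=(1-\rho)\delta_0+\rho\,\mathcal N(0,1),\qquad 0<\rho<1 .$$
Throughout, $Z$ is an independent standard Gaussian, $\varphi$ is its density, and $G_v$ is the centered Gaussian density of variance $v$.

Penalties have the form $J(x)=\int_0^{|x|}j$ with $j\ge0$ locally integrable. We consider three classes.

- $\mathcal S$ is the SCAD family, with $j(x)=\min\{\lambda,(a\lambda-x)_+/(a-1)\}$, $\lambda>0$ and $a>1$.
- $\mathcal U$ is the class of penalties with **unimodal slope**: for some $x_1\in[0,\infty]$, $j$ is nondecreasing on $(0,x_1)$ and nonincreasing on $(x_1,\infty)$.
- $\mathcal S^+$ consists of the penalties $J(x)+\gamma x^2/2$ with $J\in\mathcal S$ and $\gamma\ge0$.

The class $\mathcal U$ contains SCAD, MCP, capped $\ell_1$, log-sum, the elastic net, and $|x|^p$ for every $p>0$. Lower bounds for $\mathcal U$ also cover $\ell_0$, whose envelope (1) below equals that of a sufficiently narrow capped $\ell_1$ penalty.

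### 2.2 One-dimensional estimator and related quantities

Fix $c>0$, variances $v_1,\dots,v_K\ge0$, and Parisi parameters $0\le\ell_1\le\dots\le\ell_K$. Define
$$U_K(r)=\min_x\Big\{J(x)+\frac{(x-r)^2}{2c}\Big\},\tag{1}$$
$$U_{k-1}(r)=-\frac1{\ell_k}\log\mathbb E\,e^{-\ell_kU_k(r+\sqrt{v_k}Z)},\qquad k=K,\dots,1 .\tag{2}$$
For $\ell_k=0$, (2) means $\mathbb E\,U_k(r+\sqrt{v_k}Z)$. Let $\hat x(r)$ be a minimizer in (1), chosen to be odd in $r$. We set $U_K'=(r-\hat x)/c$, which is the derivative outside a countable set.

The **$K$RSB estimator** $\eta$ and its **shrinkage** $g$ are
$$\eta(r)=r-g(r),\qquad g=YU_0',\qquad Y=c+\sum_k\ell_kv_k .\tag{3}$$
Equivalently, consider the Markov chain $r_0=r,r_1,\dots,r_K$ with transition densities proportional to $G_{v_k}(r_k-r_{k-1})e^{-\ell_kU_k(r_k)}$. Gaussian integration by parts gives $\eta(r)=\mathbb E[\hat x(r_K)\mid r_0=r]$.

### 2.3 Message passing and state evolution

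Starting from $m^0=0$ and $z^{-1}=0$, $K$RSB-AMP iterates
$$z^t=y-Am^t+\frac{b_{t-1}}\alpha z^{t-1},\qquad r^t=m^t+\frac1\alpha A^{\top}z^t,\qquad m^{t+1}=\eta_t(r^t).$$
Here $\eta_t$ has the form (3), and $b_t$ is the average of $\eta_t'(r^t_i)$ over $i$. The state evolution (SE) is
$$s_0=\frac\rho\alpha,\qquad s_{t+1}=\frac{\mathcal E(\eta_t,s_t)}\alpha,\qquad \mathcal E(\eta,s)=\mathbb E\big(\eta(X+\sqrt sZ)-X\big)^2 .\tag{4}$$
To update the other parameters, start the chain at $r_0=X+\sqrt{s_t}Z$ and put $q_k=\mathbb E\,(\mathbb E[\hat x(r_K)\mid r_k])^2$. Then
$$c^{t+1}=\frac{c^t}\alpha\,\mathbb E\,\hat x'(r_K),\qquad v_k^{t+1}=\frac{q_k-q_{k-1}}\alpha .\tag{5}$$

For $K=0$ these are the RS equations of [3]. For $K=1$, completing a square turns them into the 1RSB equations of [4], with
$$\chi=\alpha c,\quad Q-q_0=\alpha v_1,\quad \epsilon_{q_0}=\alpha s,\quad \Gamma=1/c,\quad B=v_1/(cY),\quad C=r/Y .$$

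We give $c^t$ and $v_k^t$ their SE values in the algorithm. If every $\eta_t$ is Lipschitz, then $\|m^t-x_0\|^2/N\to\alpha s_t$ almost surely for each fixed $t$ [20, Theorem 1]. All schedules constructed below have Lipschitz $\hat x$ and $\eta_t$.

**Definition.** The reconstruction limit $\alpha_K(\mathcal J)$ of a class $\mathcal J$ is the infimum of those $\alpha$ with the following property. For every $\delta>0$ there are Parisi parameters, initial values $c^0>0$ and $v_k^0\ge0$, and penalties $J_0,\dots,J_{n-1}\in\mathcal J$ such that (4) and (5) give $s_n\le\delta$.

A level initialized at $v_k^0=0$ stays at zero, so $\alpha_K(\mathcal J)$ is nonincreasing in $K$.

Our lower bounds never use (5). They remain true if $c$, $v_k$ and $\ell_k$ are chosen freely at each iteration. By dominated convergence they also hold for pointwise limits of the estimators (3). Such limits include continuous Parisi functions, and positive temperature, which is the limit $c\to0$ with $\ell_K$ equal to the inverse temperature.

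## 3 Review of the Bayes-optimal result

Let $\eta_B$ be the posterior mean of $X$ given $X+\sqrt sZ$. Put $\mathcal M(s)=\mathcal E(\eta_B,s)$ and $\mu(s)=\mathcal M(s)/s$. The SE of BO-AMP is $s_{t+1}=\mathcal M(s_t)/\alpha$, so its reconstruction limit [21] is
$$\alpha_{\rm BO}=\sup_{s>0}\mu(s).$$
The function $s\eta_B'$ is the posterior variance, and [22]
$$\mu(s)=\mathbb E\,\eta_B',\qquad \mathcal M'(s)=\mathbb E\,(\eta_B')^2>0 .\tag{6}$$

We often use **noise units**, in which inputs and outputs of estimators are divided by $\sqrt s$. Put
$$L^2=\frac{1+s}s,\qquad \kappa=\frac1{1+s}=1-L^{-2}.$$
In these units, an input with $X\ne0$ has density $p_1(r)=\varphi(r/L)/L$. We write $\mathbb E_1$ for the corresponding expectation. The posterior probability $\omega(r)$ of $X\neq0$ and its complement $\nu=1-\omega$ satisfy
$$\log\frac\omega\nu=\frac{\kappa r^2}2-\log\frac{(1-\rho)L}\rho,\qquad \omega'=\kappa r\omega\nu,\qquad \mathbb E[\omega f]=\rho\,\mathbb E_1f .$$
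Consequently
$$\eta_B=\kappa r\omega,\qquad g_B:=r-\eta_B=r\nu+\frac{r\omega}{L^2},\qquad \mu=\rho\kappa+\rho\kappa^2\,\mathbb E_1[r^2\nu].\tag{7}$$
For any estimator with shrinkage $g$ in noise units, orthogonality gives
$$\frac{\mathcal E(\eta,s)}s=\mu(s)+\mathbb E(g-g_B)^2\ \ge\ \mu(s)+\rho\,\mathbb E_1(g-g_B)^2 .\tag{8}$$

Call a function $g\ge0$ on $(0,\infty)$ **unimodal** if $\{g>\theta\}$ is an interval for every $\theta>0$.

**Lemma 1.** *The supremum $\alpha_{\rm BO}$ is attained at some $s_*\in(0,\infty)$. At $s=s_*$, the shrinkage $g_B$ is not unimodal.*

*Proof.* The function $\mu$ is continuous and at most $\rho/s$. As $s\to0$, the quantity $\mathbb E_1[r^2\nu]$ lies between positive multiples of $1/L$ and $(\log L)^{3/2}/L$. By (7), $\mu(s)$ therefore tends to $\rho$ and exceeds $\rho$ for small $s$. Hence the supremum is attained.

At $s_*$ we have $\mathcal M'=\mu$, so (6) gives $\mathbb E[\eta_B'(\eta_B'-1)]=0$. Since $\eta_B'>0$ everywhere and $\eta_B'(0)<1$, there is an $r>0$ with $\eta_B'(r)>1$. Thus $g_B$ is strictly decreasing near $r$. But $g_B\to\infty$ by (7), so it is not unimodal. ∎

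To describe small $\rho$, put
$$\Lambda=\log(1/\rho),\qquad I(u)=\mathbb E[Z^2;|Z|<u],\qquad F(u)=I(u)/u^2 .$$
Define the threshold $T>0$ by $\omega(T)=1/2$. Set $u=T/L$ and
$$H=\mathbb E_1[r^2;|r|<T]=L^2I(u)=T^2F(u).$$

**Lemma 2.** *The function $F$ has a unique maximizer $u_*\approx1.37$. As $\rho\to0$:*

1. *$\mathbb E_1[r^2\nu]=(1+o(1))H$, uniformly in $s$;*
2. *$\alpha_{\rm BO}\sim2F(u_*)\rho\Lambda$;*
3. *if $s=s(\rho)$ satisfies $\mu(s)\sim\alpha_{\rm BO}$, then $u\to u_*$, $T^2\sim2\Lambda$ and $s\sim u_*^2/(2\Lambda)$.*

The proof is in Appendix B.

## 4 Derivation outline and results at the $K$RSB level

### 4.1 Derivation outline

The number of parameters in (3) grows with $K$, so we do not try to optimize them. We use a property that every choice shares. Let $\mathcal D$ be the set of odd nondecreasing functions $\eta$ whose shrinkage $r-\eta(r)$ is nonnegative and unimodal on $(0,\infty)$.

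**Proposition 3.** *If $J\in\mathcal U$, the estimator (3) belongs to $\mathcal D$ for every $K$ and all values of the parameters. Moreover, $\mathcal D$ is closed under Gaussian smoothing $\eta\mapsto G_v*\eta$.*

The proof, in Appendix A, rests on the identity
$$(U_{k-1}'-\theta)\;G_{v_k}*e^{-\ell_kU_k}=G_{v_k}*\big[(U_k'-\theta)e^{-\ell_kU_k}\big].\tag{9}$$
Gaussian convolution cannot create sign changes. Hence a step of the recursion cannot create new crossings of any level $\theta$.

Closure under smoothing also prevents the iteration from jumping over a difficult noise level. For $s\ge\bar s$, Jensen's inequality gives
$$\mathcal E(\eta,s)\ge\mathcal E(G_{s-\bar s}*\eta,\bar s).\tag{10}$$
Induction in (4) now yields the following.

**Lemma 4.** *Let $\mathcal F$ be a family of estimators closed under Gaussian smoothing. Suppose that $\alpha\bar s\le\rho$ and that $\mathcal E(\eta,\bar s)\ge\alpha\bar s$ for all $\eta\in\mathcal F$. Then every sequence of estimators from $\mathcal F$ gives $s_t\ge\bar s$ for all $t$.*

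For upper bounds at the 1RSB level we use another observation. As $c^0\to0$, 1RSB-AMP becomes posterior-mean AMP for the postulated prior $e^{-\ell_1J}$. A narrow SCAD penalty then represents an atom at zero together with a flat density. Adding a ridge term makes that density Gaussian.

### 4.2 Results

#### 4.2.1 The exact limit for penalties with unimodal slope

Define
$$\alpha_{\mathcal U}=\sup_{s>0}\ \inf_{\eta\in\mathcal D}\frac{\mathcal E(\eta,s)}s .\tag{11}$$
By (8), the inner problem is a least-squares fit of a unimodal function to $g_B$.

**Theorem 1.** *For every $0<\rho<1$ and every $K\ge0$,*
$$\alpha_K(\mathcal U)=\alpha_{\mathcal U}>\alpha_{\rm BO}.$$
*If $\alpha<\alpha_{\mathcal U}$, there are $0<\epsilon_1<\epsilon_2\le\rho$, depending only on $\alpha$ and $\rho$, such that for all $K$ and all penalties in $\mathcal U$:*

1. *every SE trajectory has MSE at least $\epsilon_1$ at all times;*
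2. *no SE fixed point has MSE in $[\epsilon_1,\epsilon_2)$.*

In particular, there is a nonempty interval of measurement rates on which BO-AMP succeeds while SCAD, MCP, $\ell_p$ and $\ell_0$ message passing fail at every RSB level. Statement 2 applies directly to the equilibrium protocol of [3, 4]. No continuous branch of fixed points leads from MSE above $\epsilon_2$ to zero, whatever method is used to follow it.

#### 4.2.2 The value of each RSB step for SCAD

RSB does not improve the optimum over $\mathcal U$, because its effect can be reproduced by another penalty in $\mathcal U$. Within the smaller SCAD family it does help. Put
$$c_*=\tfrac12u_*^2\big(1-I(u_*)\big)\approx0.56 .$$

**Theorem 2.** *As $\rho\to0$, uniformly in $K\ge1$,*
$$\alpha_K(\mathcal S)=\alpha_{\rm BO}+(c_*+o(1))\frac\rho{\log(1/\rho)} .$$
*The upper bound is attained with $K=1$ and any fixed $a>1$, by varying only $\lambda$ during the iteration. In contrast, there is an absolute constant $c_0>0$ such that $\alpha_0(\mathcal S)\ge\alpha_{\rm BO}+c_0\rho$ for all sufficiently small $\rho$.*

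The two orders of magnitude have different origins. The RS estimator is piecewise affine and cannot follow the logistic transition of $\eta_B$ near $T$, which costs at least order $\rho$. One RSB step removes this cost. The remaining term is $\rho\,\mathbb E_1[(r/L^2)^2;|r|>T]$, the price of leaving large inputs unshrunk.

The main work is to show that no choice of further levels recovers a fixed fraction of this term. This is done in Appendix C. The upper bound is proved in Appendix D.

#### 4.2.3 Attaining the Bayes-optimal limit

**Theorem 3.** *For every $0<\rho<1$,*
$$\alpha_0(\mathcal S^+)>\alpha_{\rm BO},\qquad \alpha_K(\mathcal S^+)=\alpha_{\rm BO}\quad(K\ge1).$$
*For $\alpha>\alpha_{\rm BO}$, any prescribed positive MSE is reached by 1RSB-AMP with one penalty from $\mathcal S^+$ and one Parisi parameter, both constant in time.*

The ridge coefficient used is $\gamma=1/\ell_1$, with $\ell_1$ large. The slope of this penalty falls and then rises, which is the shape excluded from $\mathcal U$. The proof is in Appendix D.

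## 5 Conclusion

For Bernoulli–Gaussian signals and noiseless Gaussian measurements, the gap observed in [4] persists through the whole hierarchy of undamped RSB algorithms. The Parisi recursion preserves unimodal shrinkage, while the BO shrinkage at the hardest noise level is not unimodal. For SCAD at small density, the first RSB step already obtains the available gain to leading order. What remains is the cost of the unbiasedness for large coefficients that SCAD was designed to provide, and a ridge term removes it.

We have not determined $\alpha_K(\mathcal S)$ at a fixed density, where a second step may give some improvement within the bound of Theorem 1. Our achieving schedules use knowledge of $P_0$ and extreme parameter values, and we give no rate of convergence in $N$. Methods that combine estimates from several iterations, such as incremental AMP or damped iterations away from their fixed points, are not described by (4) and are outside our lower bounds.

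## Appendix A. Shape of the $K$RSB estimator

### A.1 Proof of Proposition 3

**The innermost level.** The minimizer $\hat x(r)$ is nondecreasing, and $0\le\hat x(r)\le r$ for $r\ge0$. Hence $U_K'$ is odd and nonnegative on $(0,\infty)$. Minimality gives
$$j(\hat x-)\le U_K'(r)\le j(\hat x+),$$
where the first inequality is omitted if $\hat x=0$.

Take $0\le r<r'$ with $\hat x(r')\le x_1$. If the two minimizers coincide, then $U_K'(r)<U_K'(r')$. Otherwise
$$U_K'(r)\le j(\hat x(r)+)\le j(\hat x(r')-)\le U_K'(r').$$
So $U_K'$ is nondecreasing on the initial interval where $\hat x\le x_1$. Where $\hat x>x_1$ we have $j(\hat x+)\le j(\hat x-)$, so both equal $U_K'$, which is therefore nonincreasing there. Thus $U_K'$ is unimodal.

**Gaussian convolution.** We use the following case of variation diminution [15]. Suppose that $f$ has polynomial growth and that $\{f>0\}$ is an interval contained in $(0,\infty)$. Then $\{G_v*f>0\}$ is an interval.

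To prove it, let $d_1<d_2$ be the endpoints of $\{f>0\}$; the degenerate case is trivial. Suppose that $G_v*f$ is positive at $r_1$ and $r_3$ but not at some $r_2\in(r_1,r_3)$. Consider
$$\psi(x)=A_1G_v(x-r_1)+A_3G_v(x-r_3)-G_v(x-r_2).$$
The ratio $\psi(x)/G_v(x-r_2)$ has the form $A_1'e^{-\beta_1x}+A_3'e^{\beta_3x}-1$ with $\beta_1,\beta_3>0$. Requiring it to vanish at $d_1$ and $d_2$ gives positive $A_1,A_3$ by Cramer's rule. If $d_2=\infty$, take $A_3=0$ and require it to vanish at $d_1$.

By convexity of the ratio, $\psi\le0$ on $(d_1,d_2)$ and $\psi\ge0$ outside. So $\int\psi f\le0$, whereas the choice of $r_1,r_2,r_3$ gives $\int\psi f>0$. This contradiction proves the claim.

**One RSB step.** Apply the claim to (9), for each $\theta>0$. It shows that unimodality passes from $U_k'$ to $U_{k-1}'$. Nonnegativity on $(0,\infty)$ follows from (9) with $\theta=0$, because Gaussian convolution preserves the class of odd functions that are nonnegative there.

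**Monotonicity of $\eta$.** Put $Y_k=c+\sum_{i>k}\ell_iv_i$ and $\Phi_k=r^2/(2Y_k)-U_k$. The function $\Phi_K$ is a maximum of affine functions, so it is convex. Completing the square in (2) gives
$$\Phi_{k-1}(r)=\text{const}+\frac1{\ell_k}\log\mathbb E\exp\Big\{\ell_k\Phi_k\Big(\frac{Y_k}{Y_{k-1}}r+\sqrt{\frac{v_kY_k}{Y_{k-1}}}\,Z\Big)\Big\}.$$
This operation preserves convexity, by Hölder's inequality, or by linearity if $\ell_k=0$. Hence $\eta=Y\Phi_0'$ is nondecreasing. We also obtain
$$0\le U_k'(r)\le r/Y_k\qquad(r\ge0).\tag{12}$$

Finally, the shrinkage of $G_v*\eta$ is $G_v*g$. The argument above with $\ell_k=0$ shows that $\mathcal D$ is closed under smoothing. ∎

### A.2 Proof of Theorem 1

**Lower bound.** Let $\alpha<\alpha_{\mathcal U}$. Choose $\bar s$ such that
$$\epsilon_1:=\alpha\bar s<\epsilon_2:=\inf_{\eta\in\mathcal D}\mathcal E(\eta,\bar s).$$
Since $0\in\mathcal D$, we have $\epsilon_2\le\rho$. Proposition 3 and Lemma 4 give statement 1. If $\alpha s\in[\epsilon_1,\epsilon_2)$, then (10) gives $\mathcal E(\eta,s)\ge\epsilon_2>\alpha s$ for all $\eta\in\mathcal D$. This is statement 2.

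**Upper bound.** It suffices to treat $K=0$. Let $\alpha_{\mathcal U}<\alpha'<\alpha$. At step $t$, choose $\eta\in\mathcal D$ with $\mathcal E(\eta,s_t)<\alpha's_t$. Replace it by $(1-\delta)G_\delta*\eta+\delta r$. This function lies in $\mathcal D$ and satisfies the same inequality for small $\delta$.

The new $\eta$ is smooth with $\eta'\ge\delta$. Its derivative is bounded, because the original shrinkage is either nondecreasing or bounded. Define a penalty by
$$j_t(x)=g(\eta^{-1}(x))/c^t .$$
It belongs to $\mathcal U$. Since $x+c^tJ_t'(x)=\eta^{-1}(x)$ is increasing, the minimizer in (1) is $\eta$. Hence $s_{t+1}\le(\alpha'/\alpha)s_t$ and $c^{t+1}>0$. Iterating gives $s_t\to0$.

**Strict gap.** Take $s=s_*$. By Lemma 1 there are $\theta,\delta>0$ and open intervals $I_1<I_2<I_3$ in $(0,\infty)$ such that $g_B\ge\theta+\delta$ on $I_1\cup I_3$ and $g_B\le\theta-\delta$ on $I_2$.

A unimodal $g$ is at most $\theta$ throughout $I_1$, or at most $\theta$ throughout $I_3$, or greater than $\theta$ throughout $I_2$. By (8),
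$$\alpha_{\mathcal U}\ge\alpha_{\rm BO}+\delta^2\min_i\mathbb P(r\in I_i)>\alpha_{\rm BO}.\qquad∎$$

## Appendix B. The Bayes-optimal estimator at small density

We prove Lemma 2. The derivative $F'(u)$ has the sign of $u^3\varphi(u)-I(u)$. This function vanishes at $0$, tends to $-1$ at infinity, and has derivative $u^2(1-u^2)\varphi(u)$. It therefore has exactly one positive zero $u_*$. Also $F(u)\le\min(u,u^{-2})$.

Uniformly in $s$,
$$\kappa T^2=2\Lambda+2\log L+o(1)\to\infty,\qquad \nu(Tx)=\big(1+e^{\kappa T^2(x^2-1)/2}\big)^{-1}.$$
On $(0,T)$, $\omega$ increases and $p_1$ decreases. Chebyshev's association inequality gives
$$\mathbb E_1[r^2\omega;|r|<T]\le3H\int_0^1x^2\omega(Tx)\,dx=o(H).$$
Since $H\ge\frac23T^3p_1(T)$, we also have
$$\mathbb E_1[r^2\nu;|r|>T]\le2T^3p_1(T)\int_1^\infty x^2\nu(Tx)\,dx=o(H).$$
This proves statement 1.

If $L>\Lambda^2$, then $H\le T^3/L=o(1)$, so $\mu=O(\rho)$. If $L\le\Lambda^2$, then $\kappa T^2\sim2\Lambda$, and (7) gives
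$$\frac{\mu}{2\rho\Lambda}=\kappa F(u)+o(1).$$
The choice $L=\sqrt{2\Lambda}/u_*$ gives the limit $F(u_*)$. This value can be approached only if $\kappa\to1$ and $u\to u_*$. Statements 2 and 3 follow. ∎

## Appendix C. Lower bounds for SCAD

### C.1 Continuous form of the recursion

We work in noise units. Multiplying $J$ by $Y$ and dividing $c$ and all $\ell_k$ by $Y$ leaves $\eta$ unchanged, so we may assume $Y=1$. After these rescalings, there is a $D>0$ such that $J$ is constant on $[D,\infty)$ and
$$J'(0+)\,(1-x/D)\le J'(x)\le J'(0+)\qquad(0<x<D).\tag{13}$$

Put $V=\sum_kv_k$. Let $\ell(q)$, $0\le q<V$, be the right-continuous step function taking the values $\ell_1,\dots,\ell_K$ on consecutive intervals of lengths $v_1,\dots,v_K$. Interpolate (2) by
$$\partial_qU+\tfrac12\big(\partial_r^2U-\ell(q)(\partial_rU)^2\big)=0,\qquad U(V,\cdot)=U_K .$$
Define
$$h=\partial_rU,\qquad Y(q)=c+\int_q^V\ell,\qquad W(q,r)=J(\infty)-U(q,r)=\int_r^\infty h(q,x)\,dx .$$
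Then $Y(0)=1$ and $g=h(0,\cdot)$. Equation (12) holds at intermediate values of $q$, since a level can be split in two. Thus $h$ is odd and
$$0\le h(q,r)\le\min\{r/Y(q),\,J'(0+)\}\qquad(r\ge0).\tag{14}$$

Let $B_q$ be a Brownian motion. Consider the diffusion [16]
$$dR_q=-\ell(q)h(q,R_q)\,dq+dB_q,$$
which interpolates the chain of Section 2.2. By Itô's formula, $h(q,R_q)$ is a bounded martingale. The process $W(q,R_q)$ has drift $\ell h^2/2$, so it is a submartingale.

**Lemma 5.** *For $q<V$ and $r\ge D$,*
$$Y(q)h(q,r)\ge(r-D)\big(1-e^{-\ell(q)W(q,r)}\big).\tag{15}$$
*At $q=V$ the inequality holds with any nonnegative number in place of $\ell(q)$.*

*Proof.* If $W(V,r)>0$, then $J(\hat x(r))<J(\infty)$, so $\hat x(r)<D$ and $c\,h(V,r)\ge r-D$. If $W(V,r)=0$, the right side vanishes. This settles $q=V$.

We proceed toward smaller $q$, one level at a time. A level with $\ell=0$ is trivial. On a level with constant $\ell>0$, the function $f=e^{\ell W}-1$ solves $\partial_qf+\frac12\partial_r^2f=0$. Since $Y'=-\ell$, the same equation is solved by
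$$\psi=\frac{Y}{\ell}\,\partial_rf+(r-D)f=e^{\ell W}\Big[(r-D)(1-e^{-\ell W})-Yh\Big].$$
At the largest $q$ of this level, $\psi\le0$ on $[D,\infty)$. This follows from the induction hypothesis, because the next level has a Parisi parameter at least $\ell$. On the line $r=D$, we have $\psi\le0$ by (14).

The function $\psi$ has at most linear growth and is the Gaussian convolution of its terminal values. Stopping a Brownian motion when it reaches $D$ therefore gives $\psi\le0$ for $r\ge D$ throughout the level. ∎

### C.2 The bound for all $K$

**Proposition 6.** *At $s=s_*$, as $\rho\to0$, every SCAD estimator (3) satisfies*
$$\mathbb E_1(g-g_B)^2\ge\frac{c_*-o(1)}\Lambda,$$
*uniformly in $K$ and in all parameters.*

*Proof.* Take any sequence $\rho\to0$ and any sequence of estimators. By Lemma 2, $T^2\sim2\Lambda$ and $T/L\to u_*$. We may assume $\mathbb E_1(g-g_B)^2\le c_*/\Lambda$, which implies
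$$\int_0^{2T}(g-g_B)^2\,dr=O(1/T).\tag{16}$$
Fix a small $\delta>0$. The constants below may depend on $\delta$.

Put $d=T^{-1/2}$. By (7) and (16), there are $r_-\in[T-2d,T-d]$ and $r_+\in[T+d,T+2d]$ with
$$g(r_-)\ge0.9\,T,\qquad g(r_+)\le2 .\tag{17}$$
By unimodality, $g$ is nonincreasing after $r_+$. On $[(1+\delta/2)T,(1+\delta)T]$ we have $g_B=O(1/T)$, so (16) provides a point there with $g=O(1/T)$. Therefore
$$g(r)=O(1/T)\qquad\text{for all }r\ge(1+\delta)T .\tag{18}$$

*Step 1: levels with small Parisi parameter have small total variance.* Let $\bar q$ be the first $q$ with $\ell(q)\ge T^{-3/2}$, or $\bar q=V$ if there is none. For $q\le\min(\bar q,1)$ we have $Y(q)\ge1/2$. By (14), $|h(q,r)|\le2|r|$, and the drift of $R_q$ has size at most $2T^{-3/2}|R_q|$. For $|R_0|\le2T$, Gronwall's inequality gives
$$\sup_{q\le\min(\bar q,1)}|R_q-R_0|\le1+2\sup_{q\le1}|B_q| .\tag{19}$$

Suppose that $\bar q\ge1$. By Girsanov's theorem, the law of $R_1$ started at $r_\pm$ has relative entropy $O(1/T)$ with respect to $\mathcal N(r_\pm,1)$. Since $r_+-r_-\to0$, the two laws of $R_1$ are within $o(1)$ in total variation. Under both laws, $h(1,R_1)$ has second moment $O(T^2)$.

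The martingale property and the Cauchy–Schwarz inequality now give $g(r_-)-g(r_+)=o(T)$, contradicting (17). Thus $\bar q<1$. Since $\int_0^V\ell\le1$, it follows that
$$V\le1+T^{3/2}.\tag{20}$$

*Step 2: $D\le(1+3\delta)T$.* Start the diffusion at $R_0=(1+\delta)T$ and stop it if it reaches $0$. The stopped martingale $h(q,R_q)$ is nonnegative and has mean $O(1/T)$, by (18). By Doob's inequality and (20), with probability tending to one, this martingale stays below $1$ and $\sup_{q\le V}|B_q|\le\delta T/2$.

On this event the diffusion does not reach $0$. The point $\hat x=R_V-c\,h(V,R_V)$ is within $\delta T/2+1$ of $R_0$, because $c+\int_0^V\ell=1$. Hence
$$0<\hat x\le(1+2\delta)T,\qquad J'(\hat x)=h(V,R_V)\le1 .$$
However, $J'(0+)\ge0.9\,T$ by (14) and (17). If $D>(1+3\delta)T$, then (13) gives $J'(\hat x)\ge0.9\,T\delta/(1+3\delta)$, a contradiction for large $T$.

*Step 3: the total shrinkage beyond the threshold vanishes.* By (19), $|R_{\bar q}-R_0|\le\delta T$ except on an event of probability exponentially small in $T^2$. Start at $R_0=(1+5\delta)T$. By (18), $\mathbb E\,h(\bar q,R_{\bar q})=O(1/T)$, and the exceptional event contributes $o(1/T)$. So there is a point
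$$r'\in[(1+4\delta)T,(1+6\delta)T]\quad\text{with}\quad h(\bar q,r')=O(1/T).$$
By Step 2, $r'-D\ge\delta T$. Lemma 5 gives
$$1-\exp\{-T^{-3/2}W(\bar q,r')\}=O(T^{-2}),$$
so $W(\bar q,r')=O(T^{-1/2})$.

The function $W(\bar q,\cdot)$ is at most $W(\bar q,r')$ on $[r',\infty)$. By (14), it is at most $W(\bar q,r')+r'^2$ everywhere. Now start at $R_0=(1+7\delta)T$. The submartingale property gives
$$\int_{(1+7\delta)T}^\infty g\,dr=W(0,R_0)\le\mathbb E\,W(\bar q,R_{\bar q})=o(1).\tag{21}$$

*Step 4: the cost.* For $r\ge(1+7\delta)T$, equation (7) gives $g_B\ge r/L^2$ and $g_Bp_1=O(T^{-2})$. Using $(g-g_B)^2\ge g_B^2-2gg_B$ and (21), we obtain
$$\mathbb E_1(g-g_B)^2\ge\frac{1-I((1+7\delta)u)}{L^2}-o(T^{-2}).$$
Since $L^{-2}\sim u_*^2/(2\Lambda)$, letting $\delta\to0$ completes the proof. ∎

The family of all SCAD estimators (3), over all $K$, is closed under Gaussian smoothing, which adds an outer level with Parisi parameter zero. Let $0<\delta<c_*$ and $\alpha\le\alpha_{\rm BO}+(c_*-\delta)\rho/\Lambda$. By Lemma 2,
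$$\alpha s_*\le(I(u_*)+o(1))\rho<\rho .$$
Proposition 6, equation (8) and Lemma 4 give $s_t\ge s_*$ for all $t$ when $\rho$ is small. This is the lower bound of Theorem 2, uniformly in $K$.

### C.3 The bound for $K=0$

The RS estimator for a penalty in $\mathcal S^+$ is affine on each of at most four intervals of $(0,\infty)$. Indeed, $\hat x$ is monotone, and it either vanishes or solves a linear stationarity equation on one of the three pieces of the penalty.

Let $s\in[s_*,2s_*]$, so that $T^2\sim2\Lambda$ and $u\sim u_*\sqrt{s/s_*}$. Uniformly for $\xi\in[0,1]$,
$$\eta_B(T+\xi/T)/T\to(1+e^{-\xi})^{-1}.$$
On at least one of the four quarters of this window, the RS estimator is affine. On each quarter, the logistic function has positive $L^2$ distance from the affine functions. Hence $\mathbb E_1(g-g_B)^2$ is at least a constant times $Tp_1(T)$, which is bounded below.

By (8) and the monotonicity of $\mathcal M$, there is an absolute $c_0>0$ with
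$$\mathcal E(\eta,s)\ge\mathcal M(s_*)+c_0\rho s_*\qquad(s_*\le s\le2s_*).$$
The same bound holds for $s\ge2s_*$, because (7) and Lemma 2 give
$$\mathcal M(2s_*)-\mathcal M(s_*)\sim\rho\big(I(\sqrt2u_*)-I(u_*)\big),$$
while $s_*\to0$. For $\alpha\le\alpha_{\rm BO}+c_0\rho$ we again have $s_0\ge s_*$. Induction in (4) gives $s_t\ge s_*$ for all $t$, which proves the last statement of Theorem 2.

## Appendix D. Construction of the 1RSB schedules

### D.1 Posterior means as limits of 1RSB estimators

Let $\varrho\in\{0,1\}$ and $w>0$, and consider the measure
$$\Pi_w=w\delta_0+e^{-\varrho x^2/2}dx .$$
Let $\eta_{w,v}$ be the posterior mean for the prior $\Pi_w$ and Gaussian noise of variance $v$. Its posterior variance is $v\eta_{w,v}'$. Given weights $w_0,\dots,w_{n-1}$ and $v^0>0$, consider
$$s_{t+1}=\frac{\mathcal E(\eta_{w_t,v^t},s_t)}\alpha,\qquad v^{t+1}=\frac{v^t}\alpha\,\mathbb E\,\eta'_{w_t,v^t}(X+\sqrt{s_t}Z).\tag{22}$$

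**Lemma 7.** *Fix $a>1$. The first $n$ steps of (22) can be approximated arbitrarily well by the 1RSB equations (4) and (5), with a fixed Parisi parameter $\ell$ and penalties*
$$J_t(x)=J_{\rm SCAD}(x;a,\lambda_t)+\varrho x^2/(2\ell).$$
*The value $\lambda_t$ depends only on $a$, $\ell$ and $w_t$.*

*Proof.* Up to a constant factor,
$$e^{-\ell J_t}=e^{-\varrho x^2/2}(1+f_t),$$
where $f_t\ge0$ is supported on $[-a\lambda_t,a\lambda_t]$. Choose $\lambda_t$ so that $\int f_t=w_t$. This is possible by continuity, and $\lambda_t\to0$ as $\ell\to\infty$.

First fix $\ell$ and let $c^0\to0$. When $c^t\le(a-1)/2$, we have $0\le\hat x'\le2$, and so $0<c^{t+1}\le2c^t/\alpha$. Thus $c^t\to0$ for all $t\le n$. In this limit $U_1\to J_t$ and $\hat x(r)\to r$. The conditional mean and variance of $\hat x(r_1)$ given $r_0$ converge to the posterior mean and variance for the prior $e^{-\ell J_t}$.

Next let $\ell\to\infty$. These posterior moments converge to those for $\Pi_{w_t}$.

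Both convergences are locally uniform in $r\in\mathbb R$ and $v>0$. The conditional second moments are at most $r^2+v$, because $|\hat x(r_1)|\le|r_1|$ and the tilting weights are nonincreasing in $|r_1|$. Dominated convergence and induction on $t$ prove the lemma. ∎

For small $c^0$, the function $U_1'$ is a linear function plus a bounded Lipschitz function. Differentiating (2) then shows that the resulting estimators are Lipschitz, as required in Section 2.3.

### D.2 Proof of Theorem 3

Take $\varrho=1$ and $w_t=\sqrt{2\pi}(1-\rho)/\rho$, so that $\Pi_{w_t}$ is proportional to $P_0$. With $v^0=s_0$, recursion (22) gives
$$v^{t+1}=s_{t+1}=\mathcal M(s_t)/\alpha\le(\alpha_{\rm BO}/\alpha)s_t .$$
Lemma 7 yields $\alpha_1(\mathcal S^+)\le\alpha_{\rm BO}$, with a penalty that is constant in time. The reverse inequality for every $K$ follows from Lemma 4, applied at $s_*$ to all estimators of at most linear growth.

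For $K=0$, we claim that the infimum of $\mathcal E(\eta,s)$ over RS estimators and $s\ge s_*$ exceeds $\mathcal M(s_*)$. Otherwise there are $\eta_n$ and $s_n\ge s_*$ with $\mathcal E(\eta_n,s_n)\to\mathcal M(s_*)$. Since $\mathcal M$ is strictly increasing, $s_n\to s_*$. By (8), $\eta_n$ converges in $L^2([0,1])$ to the posterior mean at $s_*$.

By Appendix C.3, along a subsequence all $\eta_n$ are affine on the same quarter of $[0,1]$. This is impossible, because the posterior mean is analytic and not affine. The claim follows. Since $\mathcal M(s_*)<\rho$, induction in (4) gives $s_t\ge s_*$ for all $\alpha$ up to some value strictly above $\alpha_{\rm BO}$. ∎

### D.3 The upper bound in Theorem 2

Fix $\delta>0$ and put $\alpha=\alpha_{\rm BO}+(c_*+\delta)\rho/\Lambda$. We use (22) with $\varrho=0$. We will choose the weights so that
$$v^t=s_t(1+s_t)\tag{23}$$
at every step. The initial value $v^0$ is chosen accordingly.

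Consider one step with $s\le s_0=O(1/\Lambda)$, and work in noise units. All estimates below are uniform in this range of $s$ as $\rho\to0$. Under (23), the estimator is
$$\eta_\tau(r)=r\omega_\tau(r),\qquad \frac{\omega_\tau}{1-\omega_\tau}=e^{-\tau}\frac\omega\nu,$$
and any $\tau\in\mathbb R$ is obtained from some weight $w$. Write $b(\tau)=\mathbb E\,\eta_\tau'$ and $e(\tau)=\mathcal E(\eta_\tau,s)/s$. Relation (23) holds at the next step exactly when
$$(1+s)\,b(\tau)=e(\tau)\big(1+s\,e(\tau)/\alpha\big).\tag{24}$$

**Estimates.** Since $\eta_0=\eta_B/\kappa$, we have $b(0)=(1+s)\mu$. By Lemma 2,
$$\mathbb E(\eta_0-\eta_B)^2=\rho L^{-4}\,\mathbb E_1[r^2\omega]\le\rho s\,\big(1-I(u)+o(1)\big).\tag{25}$$

For $|\tau|\le1$, the quantity $-\partial_\tau\omega_\tau$ lies between $\omega\nu/3$ and $3\omega\nu$. Integration by parts gives $b(\tau)=\mathbb E[\eta_\tau g_B]$. Since $rg_B\ge r^2\nu$,
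$$-b'(\tau)\ge\tfrac13\rho\,\mathbb E_1[r^2\nu^2]\ge\rho H/12 .\tag{26}$$
Moreover $|r|p_1(r)\le1$ and $\int|r|\omega\nu\,dr\le2/\kappa$. Hence
$$\mathbb E(\eta_\tau-\eta_0)^2\le9\tau^2\rho\,\mathbb E_1[r^2\omega\nu]=O(\rho\tau^2).\tag{27}$$

**Solving (24).** Put $\tau_0=C_1s\mu/(\rho H)$, where $C_1$ is a large absolute constant. We have $\rho/2\le\mu=O(\rho(1+H))$, and $H$ is at least a constant times $\min(T^3\sqrt s,1/s)$. Therefore
$$\tau_0^2/s=O(s+s/H^2)=o(1).$$

For $|\tau|\le\tau_0$, equations (8), (25) and (27) show that the right side of (24) is $\mu(1+O(s))$. For small $\rho$ the implied constant does not depend on $C_1$. The left side equals $\mu(1+s)^2$ at $\tau=0$. By (26), it is larger than this by at least $C_1s\mu/12$ at $-\tau_0$, and smaller by at least the same amount at $\tau_0$.

For large $C_1$, the intermediate value theorem gives a solution of (24) with $|\tau|\le\tau_0$. At this solution,
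$$e(\tau)\le\mu(s)+\rho s\,\big(1-I(u)+o(1)\big).\tag{28}$$

**Contraction.** If $\mu(s)\le\alpha_{\rm BO}-\rho$, then (28) gives $e(\tau)\le\alpha_{\rm BO}$. Otherwise $\mu(s)\sim\alpha_{\rm BO}$, and statement 3 of Lemma 2 turns (28) into
$$e(\tau)\le\alpha_{\rm BO}+(c_*+o(1))\rho/\Lambda .$$
In both cases, for small $\rho$,
$$\frac{s_{t+1}}{s_t}=\frac{e(\tau)}\alpha\le1-\frac{\delta\rho}{2\alpha\Lambda}.$$
The construction can thus be repeated, and $s_t\to0$. Lemma 7 transfers any finite part of this trajectory to 1RSB-AMP with SCAD penalties at fixed $a$. Hence $\alpha_K(\mathcal S)\le\alpha_1(\mathcal S)\le\alpha$ for all $K\ge1$, which completes the proof of Theorem 2. ∎
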